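# Learning from Positive and Unlabeled Data Annotated by an Unknown Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Positive and Unlabeled data (LePU), one observes only the product of a classifier and a selection function. Shajarisales, Spirtes and Zhang (2020) separate the two factors by modeling the annotator with a psychometric function that is smoother than the classifier. We ask what happens when the annotations are pooled from an unknown number of anonymous annotators, each with their own psychometric function. Suppose the classifier is logistic, every annotator is at most $\rho$ times as steep as the classifier, and all guessing and lapse rates are at least $\gamma$ and $\lambda$. We prove that the model is identifiable if and only if

$$\rho\le\rho^*=\frac12+\frac2\pi\arctan\sqrt{\frac{\gamma}{1-\lambda}}.$$

For positive guessing rates we also determine the cost of learning from $N$ examples whose unknown feature density has a Gaussian lower bound. In every fixed dimension, the minimax error is of exact order $N^{-(1-\rho)/2}$ below the threshold and is $N^{-(1-\rho)/(4-2\rho)+o(1)}$ at the threshold. Above it, the error does not tend to zero. Crowds of $O(\log^2N)$ annotators already force these rates. If no annotator's slope points against the classifier's, the model is identifiable exactly when $\rho<1$.

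## 1 Introduction

How much must we know about the people who annotated a dataset in order to learn from it? Consider a database of bird sightings assembled by volunteers. Some volunteers report a species mostly in its usual habitat, where they expect it. Others report it only where it is a surprise. Nobody records absences, and the reports are pooled without names. Reviews flagged as deceptive by the users of a website are similar.

These are LePU problems. An example has features $X\in\mathbb R^n$, a hidden class $y\in\{0,1\}$, and an indicator $l$ of whether it was annotated. Only positive examples are annotated. From $N$ independent copies of $(X,l)$ we want to learn $p(y=1\mid X)$.

Shajarisales et al. (2020) describe the annotator by a psychometric function, which is a sigmoid with a guessing rate and a lapse rate. Their guiding assumption is that annotation varies more smoothly with the features than the class does. Their models have one annotator, and their experiments fit each human subject separately. An average of psychometric functions is generally not psychometric, so pooled data fall outside these models.

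We ask whether the smoothness assumption still works for a crowd. It turns out not to be enough that every member is smoother than the classifier. A definite margin is needed, and the guessing and lapse rates determine it exactly. Without guessing, the classifier must be at least twice as steep as every annotator. The same ratio of slopes determines the rate at which the classifier can be learned.

## 2 Related Work

Following Elkan and Noto (2008), we assume throughout that annotations are correct.

**Assumption 1 (No false positives).** $p(y=1\mid l=1)=1$.

Write $t(x)=p(y=1\mid X=x)$ for the classifier and $s(x)=p(l=1\mid y=1,X=x)$ for the selection function. Then

$$h(x):=p(l=1\mid X=x)=s(x)\,t(x).\tag{1}$$

Elkan and Noto take $s$ to be constant. Bekker et al. (2019) let it depend on a subset of the features. Gerych et al. (2022) identify it by restricting the overlap of the classes or by tying $s$ to $t$. Equation (1) is also the zero-inflated logistic model, which Diop et al. (2011) identify using a covariate excluded from $s$.

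The closest results allow both factors to use all features. Shajarisales et al. (2020) and Furmańczyk et al. (2023) show that a product of two logistic functions determines its factors up to exchange, and they take the factor with the larger norm as the classifier. Tomo et al. (2026) extend the identifiability result to open sets and to mixed continuous and discrete covariates. In these results, and in the psychometric model, $s$ has finitely many parameters. Li et al. (2026) obtain nearly parametric rates for a regression function that is a nonparametric mixture of logistic functions, but there the mixture need not be separated from another factor. To our knowledge, neither the threshold nor the rates below have appeared before.

Several of our tools are borrowed. Recovering sigmoids from their complex poles goes back at least to Fefferman (1994). Power laws in analytic continuation are studied by Trefethen (2020) and by Grabovsky and Hovsepyan (2020). Butucea and Matias (2005) and Cai and Jin (2010) estimate parameters at frequencies where a nuisance component has died out. Our handling of the unknown feature density uses balancing weights, as in Hirshberg and Wager (2021).

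## 3 Encoding a Crowd in the Annotation Process

We add one hidden step to the data-generating process. After $(X,y)$ is drawn, an annotator is drawn independently from an unknown population. If $y=1$, this person annotates the example with a probability that depends on $X$. Their identity is not recorded.

Equation (1) still holds, with $s$ the population average of the individual selection functions. The population may be finite or infinite. The classifier is logistic:

$$t(x)=t_\theta(x)=\sigma(a^Tx+b),\qquad\theta=(a,b),\quad a\ne0,\qquad\sigma(v)=(1+e^{-v})^{-1}.$$

## 4 Modeling and Exploiting the Smoothness of a Crowd

### 4.1 Psychometric Crowds

Fix $\gamma,\lambda\ge0$ with $\gamma+\lambda<1$. Each annotator has a selection function

$$\gamma_1+(1-\gamma_1-\lambda_1)\,\sigma(\alpha^Tx+\beta),\qquad\gamma_1\ge\gamma,\quad\lambda_1\ge\lambda,\quad\gamma_1+\lambda_1\le1,$$

and all four parameters may vary from person to person. Put

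$$U=1-\lambda,\qquad D=U-\gamma,\qquad\psi(v)=\gamma+D\sigma(v).$$

Each such function is a convex combination of $\psi(\alpha^Tx+\beta)$, $\psi(-\infty)$ and $\psi(+\infty)$. The selection functions of crowds are therefore exactly the functions

$$s(x)=\int\psi(\alpha^Tx+\beta)\,d\mu(\alpha,\beta),\tag{2}$$

where $\mu$ is a probability measure on $\mathbb R^n\times[-\infty,\infty]$. We exclude $s\equiv0$.

### 4.2 Two Classes of Crowds

For $\rho>0$, we make the smoothness assumption quantitative.

**Assumption 2 (Smoothness with ratio $\rho$).** $\|\alpha\|\le\rho\|a\|$ for $\mu$-almost every annotator, in Euclidean norm.

Let $\mathbf C_\rho$ be the family of pairs $(\theta,s)$ satisfying Assumption 2. Let $\mathbf A_\rho$ be the subfamily of *aligned* crowds, for which also $\alpha^Ta\ge0$ almost surely. A volunteer who prefers surprising sightings violates alignment.

### 4.3 Identifiability

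We call a family identifiable if the law of $(X,l)$ determines $\theta$ and the function $s$ within that family. Define

$$\rho^*=\frac12+\frac2\pi\arctan\sqrt{\gamma/U},\qquad\text{so that}\qquad\cos\pi\rho^*=-\frac{2\sqrt{U\gamma}}{U+\gamma}.\tag{3}$$

**Theorem 1 (Identifiability of crowds).** *Let $n\ge1$, and suppose that the support of $X$ contains an open ball. Then $\mathbf C_\rho$ is identifiable if and only if $\rho\le\rho^*$, and $\mathbf A_\rho$ is identifiable if and only if $\rho<1$.*

For plain sigmoids, $\gamma=\lambda=0$ and $\rho^*=1/2$. The values $\gamma=\lambda=0.05$ simulated by Shajarisales et al. give $\rho^*\approx0.644$. Two-alternative forced choice, with $\gamma=1/2$ and $\lambda=0$, gives $\rho^*\approx0.892$.

The threshold arises as follows. The classifier has complex poles where $a^Tz+b=i\pi$. A smoother crowd is holomorphic there, so $h$ reveals these poles unless $s$ vanishes on them. Two annotators with opposite slopes can contribute conjugate values at these points, and the real part of those values can be negative exactly when $\rho>\rho^*$.

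Our quantitative results use one further assumption.

**Assumption 3 (Regularity).** The guessing rate $\gamma$ is positive. For some $M\ge1$, the parameter $\theta$ lies in $\Theta=\{1/M\le\|a\|\le M,\ |b|\le M\}$, and $X$ has a density $p\ge p_0$, where $p_0(x)=M^{-1}e^{-M\|x\|^2}$.

Every nondegenerate Gaussian density qualifies for large $M$. We call $\mathbf C_\rho$ with $\rho<\rho^*$ and $\mathbf A_\rho$ with $\rho<1$ *subcritical*. We call $\mathbf C_{\rho^*}$ *critical*, and the remaining families *supercritical*. Positive constants $c,C$ may depend on $n,M,\rho,\gamma,\lambda$.

**Theorem 2 (Stability).** *Under Assumption 3, take two members $(\theta,s)$ and $(\theta',s')$ of the same family, and let $\varepsilon=\|h-h'\|_{L^2(p_0)}$.*

1. *In a subcritical family, $\|\theta-\theta'\|\le C\varepsilon^{1-\rho}$.*
2. *In the critical family, $\|\theta-\theta'\|\le C_\chi\varepsilon^\chi$ for every $0<\chi<(1-\rho)/(2-\rho)$.*

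All proofs are in the supplementary material.

## 5 Algorithms

Both algorithms know the family and $M$, but not the crowd or the density $p$. We take $N$ even and split the sample in half.

### 5.1 Fitting the Crowd and the Classifier Together

> **Algorithm 1.** On the first half, minimize $\sum_i\mathbf 1\{\|X_i\|\le\log N\}\,(l_i-s(X_i)t_\theta(X_i))^2$ over the members of the family with $\theta\in\Theta$. Return the resulting $\tilde\theta=(\tilde a,\tilde b)$ and $\tilde h$.

### 5.2 Choosing the Classifier with the Smoothest Quotient

Dividing $h$ by the correct classifier leaves $s$, whose high-frequency content is very small. Dividing by a slightly wrong classifier leaves a pole, which is visible at high frequencies. Write $\mathbf x=(x,1)$ and define

$$f_{\theta',\xi}(x)=\frac{\mathbf x\,e^{-\|x\|^2+i\xi^Tx}}{t_{\theta'}(x)},\qquad m_h(\theta',\xi)=\int h\,f_{\theta',\xi}\,p_0\,dx\in\mathbb C^{n+1}.\tag{4}$$

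> **Algorithm 2.** Sums run over the second half of the sample.
>
> 1. Run Algorithm 1. Set $\tau=\rho\log N/(2\pi)$ and $\xi=\tau\tilde a$.
> 2. Choose weights $W_j\in[0,1]$ that minimize
> $$\mathcal B(W)=\sup_{h',\theta'}\Big\|\frac2N\sum_jW_j\,h'(X_j)f_{\theta',\xi}(X_j)-m_{h'}(\theta',\xi)\Big\|.$$
> Here $h'$ ranges over the functions allowed in Algorithm 1, and $\theta'$ ranges independently over $\Theta$.
> 3. Put $\hat m(\theta')=\frac2N\sum_jW_j\,l_j\,f_{\theta',\xi}(X_j)$. Return a minimizer $\hat\theta$ of $\|\hat m(\theta')\|$ over $\theta'\in\Theta$ with $\|\theta'-\tilde\theta\|\le(\log N)^{-2}$.

## 6 Minimax Results

Let $R_N=\inf_{\hat\theta}\sup\mathbb E\|\hat\theta-\theta\|$, where the supremum is over members of the family and densities satisfying Assumption 3.

**Theorem 3 (Minimax rates).** *As $N\to\infty$:*

1. *In a subcritical family, $cN^{-(1-\rho)/2}\le R_N\le CN^{-(1-\rho)/2}$. Algorithm 2 attains the upper bound.*
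2. *In the critical family, $R_N=N^{-(1-\rho)/(4-2\rho)+o(1)}$. Algorithm 1 attains this exponent.*
3. *In a supercritical family, $R_N\ge c$.*

*The lower bounds hold for every distribution of $X$, even if it is known. They remain true for crowds of at most $C\log^2N$ annotators.*

The dimension does not enter the exponents. As $\rho\to0$, the exponent approaches the parametric value $1/2$, while annotators half as steep as the classifier give the rate $N^{-1/4}$. The classifiers in our hard instances differ only in their intercepts, so the lower bounds also apply to the class prior $p(y=1)$, with constants depending on the law of $X$.

## 7 Conclusion and Discussions

Smoothness can separate a classifier from an arbitrary psychometric crowd, provided the ratio of slopes is at most $\rho^*$. Between $\rho^*$ and $1$, the failure is caused by annotators whose slopes point against the classifier's. Below the threshold, not knowing the crowd costs a factor $N^{\rho/2}$ relative to the parametric rate.

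Our algorithms serve to establish these rates. We have not tested them on data and do not claim that they are efficient in high dimension. We leave open the $N^{o(1)}$ factor at the threshold, adaptation to an unknown $\rho$, and the rates for bounded features.

## Appendix A. Supplementary Material

### A.1 Notation and Two Lemmas

Primes refer to a second parameter value or member of the family. Write

$$u(z)=a^Tz+b,\quad\Delta=u'-u,\quad d=\|\theta'-\theta\|,\quad\check a=a/\|a\|^2,\quad s_0=(U+\gamma)/2.$$

Let $\Gamma=\{x\in\mathbb R^n:u(x)=0\}$. For $x\in\Gamma$ we have $u(x+r\check a)=r$, and we put $z_x=x+i\pi\check a$. When $n=1$, integration over $\Gamma$ means evaluation at its single point. A direct calculation gives

$$t/t'=1+\sigma(-u)(e^{-\Delta}-1).\tag{5}$$

The function $\sigma$ has simple poles of residue $1$ at the odd multiples of $i\pi$. It is bounded, with its derivatives, on closed horizontal strips that avoid them. Also $|\sigma(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$.

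**Lemma 1.** *For real $v,\phi$, away from the poles,*

$$\operatorname{Re}\psi(v+i\phi)=\frac{(\sqrt Ue^{v/2}-\sqrt\gamma e^{-v/2})^2+(U+\gamma)(\cos\phi-\cos\pi\rho^*)}{2(\cosh v+\cos\phi)}.\tag{6}$$

*In a subcritical family, and in $\mathbf C_{1/2}$ when $\gamma=0$, there is a constant $\vartheta$ with $|\vartheta|=1$ such that $\operatorname{Re}(\vartheta s(z_x))>0$ on $\Gamma$. If $\gamma>0$, this quantity is at least $c$.*

*Proof.* Formula (6) follows from (3) and

$$\sigma(v+i\phi)=\frac12+\frac{\sinh v+i\sin\phi}{2(\cosh v+\cos\phi)}.$$

At $z_x$, an annotator contributes $\psi(v+i\phi)$, where $v=\alpha^Tx+\beta$ and $\phi=\pi\alpha^T\check a\in[-\pi\rho,\pi\rho]$.

For $\mathbf C_\rho$ take $\vartheta=1$. If $\gamma>0$ and $\rho<\rho^*$, then (6) is continuous and positive on the compact set $[-\infty,\infty]\times[-\pi\rho,\pi\rho]$. If $\gamma=0$ and $\rho\le1/2$, it is positive except at $v=-\infty$, where it is zero. This suffices because $s\not\equiv0$.

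For $\mathbf A_\rho$ take $\vartheta=e^{-i\pi\rho/2}$. Now $\phi\ge0$, so $\arg\sigma(v+i\phi)\in[0,\pi\rho]$. Since $|\sigma(v+i\phi)|\ge\sigma(v)$, we get $\operatorname{Re}(\vartheta\psi(v+i\phi))\ge\cos(\pi\rho/2)\psi(v)$. ∎

The second lemma constructs crowds. Call $S:\mathbb R\to\mathbb R$ a *profile* if it has the form (2) with $n=1$ and $|\alpha|\le\rho$. Then $S\circ u$ satisfies Assumption 2 for every classifier with slope $a$. For $\rho<1$, put $H=\pi/\rho$ and

$$[g_-,\nu](r)=g_-+\int\sigma(\rho(r-v))\,\nu(v)\,dv,\qquad g_-\in\mathbb R,\quad\nu\in L^1(\mathbb R).$$

Because $-\sigma(v)=\sigma(-v)-1$, this is a profile whenever $g_--\int\nu^-\ge\gamma$ and $g_-+\int\nu^+\le U$. It is aligned if moreover $\nu\ge0$. By convexity, for any profile $S_1$ and $0<\kappa\le1$,

$$(1-\kappa)S_1+\kappa s_0+[g_-,\nu]\ \text{ is a profile if }\ |g_-|+\|\nu\|_1\le\kappa D/2.\tag{7}$$

**Lemma 2.** *Let $g$ be meromorphic near the strip $|\operatorname{Im}z|\le H$, with $g(\bar z)=\overline{g(z)}$. Suppose that $g(z)=g_\pm+O(e^{-\rho|\operatorname{Re}z|/2})$ uniformly in the strip as $\operatorname{Re}z\to\pm\infty$.*

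*(a) If $g$ has no poles in the strip, then $g=[g_-,\nu]$ on $\mathbb R$, with $\nu(v)=\frac\rho\pi\operatorname{Im}g(v+iH)$.*

*(b) Suppose that its poles in the strip are simple and have $|\operatorname{Im}z|\ge P>0$. For every $\tau\ge0$ there is a function $g_\tau=[g_-,\nu_\tau]$, with the same limits as $g$, such that*

$$\sup_{\mathbb R}|g-g_\tau|\le C_ge^{-P\tau},\qquad|\nu_\tau(v)|\le C_g\Big(1+\int_0^\tau e^{(H-P)\omega}d\omega\Big)e^{-\rho|v|/2}.$$

*Proof.* (a) For real $r$, integrate $\rho(g(z)-g_-)/(1-e^{\rho(z-r)})$ around a long rectangle filling the strip. The only pole is at $z=r$, with residue $-(g(r)-g_-)$. The vertical sides contribute nothing in the limit. On $z=v\pm iH$, the factor $1/(1-e^{\rho(z-r)})$ equals $\sigma(\rho(r-v))$. The residue theorem gives the claim.

(b) Summing over the finitely many poles $\zeta$ in the strip, set

$$E_\tau(z)=\sum_\zeta\operatorname{Res}_\zeta(g)\,\frac{\exp\{-(z-\zeta)^2-i\tau\operatorname{sgn}(\operatorname{Im}\zeta)(z-\zeta)\}}{z-\zeta},\qquad g_\tau=g-E_\tau.$$

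Part (a) applies to $g_\tau$, and $|E_\tau|\le C_ge^{-P\tau}$ on $\mathbb R$. To bound $\nu_\tau$, write $g_\tau=(g-E_0)+(E_0-E_\tau)$. The first term is a fixed function without poles. For the second, use

$$\Big|\frac{1-e^{-i\tau w}}{w}\Big|\le\int_0^\tau e^{\omega\operatorname{Im}w}d\omega$$

with $w=\operatorname{sgn}(\operatorname{Im}\zeta)(z-\zeta)$, whose imaginary part is at most $H-P$. ∎

### A.2 Proof of Theorem 1

**Sufficiency.** Suppose $st=s't'$ on a ball, and hence everywhere by analyticity. We may assume $\|a\|\ge\|a'\|$. On each line $x+r\check a$ with $x\in\Gamma$, both $s$ and $s'$ are then holomorphic for $|\operatorname{Im}r|<\pi/\rho$. Since $\rho<1$, we can continue the identity $s(1+e^{-u'})=s'(1+e^{-u})$ to $r=i\pi$:

$$s(z_x)\big(1+e^{-u'(z_x)}\big)=0\qquad(x\in\Gamma).$$

*(i) Suppose $s(z_x)\ne0$ for some $x$.* Then $u'(z_x)$ is an odd multiple of $i\pi$ on a relatively open subset of $\Gamma$. Taking real parts shows that $u'$ vanishes on $\Gamma$, so $u'=ku$. Taking imaginary parts shows that $k$ is an odd integer, and $\|a'\|\le\|a\|$ gives $k=\pm1$.

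If $k=-1$, then $s'=se^u$. But $s(x+r\check a)\ge e^{-\rho r}s(x)$ for $r\ge0$, so $s'$ would be unbounded. Hence $\theta'=\theta$ and $s'=s$.

*(ii) Suppose $s(z_x)=0$ on $\Gamma$.* By Lemma 1, the family is critical and $\gamma>0$. The ratio $t/t'$ lies in $[\gamma,1/\gamma]$, and $r^{-1}\log t(rx)\to\min(a^Tx,0)$ as $r\to\infty$ for each $x\in\mathbb R^n$. Therefore $a=a'$. We can now apply (i) with the roles exchanged, so we may assume that $s'$ also vanishes at its corresponding points.

Put $v_*=\frac12\log(\gamma/U)<0$. By (6), $\operatorname{Re}s(z_x)=0$ forces $\alpha=\pm\rho a$ and $\alpha^Tx+\beta=v_*$ almost surely. The equation $\operatorname{Im}s(z_x)=0$ forces the two signs to have equal weight. Thus $s=S_*(u)$, and likewise $s'=S_*(u')$, where

$$S_*(r)=\tfrac12\psi(v_*+\rho r)+\tfrac12\psi(v_*-\rho r).$$

As $u\to-\infty$, we have $s/s'\to1$ and $t'/t\to e^{b'-b}$. Hence $b=b'$.

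**Necessity.** By (5), any function $S$ satisfies

$$\big(S(r)+(e^{-\delta}-1)g(r)\big)\,\sigma(r+\delta)=S(r)\sigma(r),\qquad g(r)=S(r)\sigma(-r).\tag{8}$$

Since the families $\mathbf C_\rho$ are nested, we may assume $\rho^*<\rho<1$. Pick $\rho_1\in(\rho^*,\rho)$. By (6), some real $v$ has $\operatorname{Re}\psi(v+i\pi\rho_1)<0$. The profile

$$S_1(r)=\tfrac12\psi(v+\rho_1r)+\tfrac12\psi(v-\rho_1r)$$

is therefore real and negative at $\pm i\pi$. Choose $\kappa\in(0,1)$ so that $S=(1-\kappa)S_1+\kappa s_0$ vanishes there.

As $H<\pi/\rho_1<2\pi$, the function $g$ in (8) has no poles in the strip. By Lemma 2(a) and (7), $S+(e^{-\delta}-1)g$ is a profile for all small $\delta$. By (8), the classifiers $(a,b+\delta)$, each with its own crowd, all produce the same $h$.

For $\mathbf A_\rho$ with $\rho\ge1$, take $S\equiv s_0$ in (8):

$$\big(s_0e^{-\delta}+s_0(1-e^{-\delta})\sigma(u)\big)\,\sigma(u+\delta)=s_0\sigma(u).$$

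For small $\delta>0$, the first factor is a single aligned annotator. ∎

The last identity also shows that Theorem 2 of Shajarisales et al. (2020) needs to exclude $\alpha=a$. We do not use that theorem.

### A.3 Proof of Theorem 2

Let $\Gamma_1$ be the unit ball of $\Gamma$ centered at $-b\check a$. Since $\Delta(z_x)=\Delta(x)+i\pi(a'-a)^T\check a$,

$$\int_{\Gamma_1}|\Delta(z_x)|^2dx\ge cd^2.\tag{9}$$

Indeed, the left side is a positive definite quadratic form in $\theta'-\theta$ that depends continuously on $\theta\in\Theta$.

**Lemma 3.** *In a subcritical family there are $\eta,\tau_0>0$ such that every $h=st_\theta$ with $\theta\in\Theta$ satisfies the following.*

*(a) $\|m_h(\theta,\xi)\|\le C\exp\{-\pi\|\xi\|/(\rho\|a\|)\}$ for all $\xi$.*

*(b) If $\tau\ge\tau_0$, $\|\xi-\tau a\|\le\eta$ and $d\le\eta$, then $\|m_h(\theta',\xi)-m_h(\theta,\xi)\|\ge c\,d\,e^{-\pi\tau}$.*

*Proof.* Let $G(z)=M^{-1}e^{-(M+1)z^Tz}$ and $A=\rho\|a\|$.

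(a) We have $m_h(\theta,\xi)=\int s\,\mathbf x\,e^{i\xi^Tx}G\,dx$, so it suffices to treat one sigmoid uniformly. Integrate first along the lines parallel to $\xi$, parametrized by arc length $r$. On such a line the sigmoid is $\sigma(kr+\beta_1)$ with $|k|\le A$. Constants count as $k=0$.

If $|k|\le A/2$, move the contour to height $\pi/A$. Otherwise move it to height $2\pi/|k|\in[2\pi/A,4\pi/A]$. This crosses one pole, at height $\pi/|k|\ge\pi/A$, where the sigmoid has a residue of modulus at most $2/A$. In both cases $|\sigma|\le1$ on the new contour. Every contribution thus carries a factor of at most $e^{-\pi\|\xi\|/A}$, and the Gaussian makes the remaining integrals bounded.

(b) By (5), the difference of the moments is

$$\int s\,\sigma(-u)(e^{-\Delta}-1)\,\mathbf x\,e^{i\xi^Tx}G\,dx.$$

Use the coordinates $x+r\check a$ with $x\in\Gamma$, and write $\xi=\tau a+\zeta$. Move $r$ to a fixed height $H_1\in(\pi,\min\{2\pi,\pi/\rho\})$. The only pole crossed is $r=i\pi$, where $\sigma(-r)$ has residue $-1$. Apart from the factor $e^{-i\tau b}/\|a\|$, the difference equals

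$$-2\pi ie^{-\pi\tau}\int_\Gamma s(z_x)(e^{-\Delta(z_x)}-1)\,\mathbf z_x\,e^{i\zeta^Tz_x}G(z_x)\,dx+O(de^{-H_1\tau}).$$

Because $a^Tx=-b$ on $\Gamma$, we have $G(z_x)=\omega G(x)$, where $\omega$ does not depend on $x$ and $|\omega|\ge1$. Linearizing the two exponentials turns the last display into

$$2\pi ie^{-\pi\tau}\big(\omega J+O(\eta d)+O(de^{-(H_1-\pi)\tau})\big),\qquad J=\int_\Gamma s(z_x)\Delta(z_x)\,\mathbf z_x\,G(x)\,dx.$$

Now $\overline{\Delta(z_x)}=\Delta(z_x)-2i\pi(a'-a)^T\check a=q^T\mathbf z_x$ for a fixed complex vector $q$ with $\|q\|\le Cd$. By Lemma 1 and (9),

$$|q^TJ|=\Big|\int_\Gamma s(z_x)|\Delta(z_x)|^2G(x)\,dx\Big|\ge cd^2.$$

Hence $\|J\|\ge cd$. Taking $\eta$ small and $\tau_0$ large finishes the proof. ∎

We turn to the theorem. The admissible pairs $(\theta,\mu)$ with $\theta\in\Theta$ form a compact set under weak convergence of $\mu$, and $h\in L^2(p_0)$ depends continuously on them. By Theorem 1, $d\to0$ uniformly as $\varepsilon\to0$. We may therefore assume that $\varepsilon>0$ and that both $\varepsilon$ and $d$ are small.

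**Subcritical families.** Assume $\|a\|\ge\|a'\|$, and take $\xi=\tau a$ with $e^{-\pi\tau/\rho}=\varepsilon$. By Lemma 3(a), both $m_h(\theta,\xi)$ and $m_{h'}(\theta',\xi)$ are $O(\varepsilon)$. Since $f_{\theta',\xi}$ is bounded, $m_h(\theta',\xi)$ is also $O(\varepsilon)$. Lemma 3(b) gives $d\varepsilon^\rho\le C\varepsilon$.

**The critical family.** Choose $\rho<\rho_1<\rho_2<1$ with $(1-\rho_2)/(2-\rho_2)\ge\chi$. Put $H_1=\pi/\rho_1$ and

$$T=\{x+ir\check a:x\in\mathbb R^n,\ 0\le r\le H_1\}.$$

For small $d$, we have $|\operatorname{Im}\alpha^Tz|\le\pi-c$ whenever $z\in T$ and $\|\alpha\|\le\rho\max(\|a\|,\|a'\|)$. Thus $\psi$ and its derivatives $\dot\psi,\ddot\psi$ are bounded at all arguments in the expansions below.

Write $w=(\alpha,\beta)$, and let $w_\pm=\pm\rho\theta+(0,v_*)$ be the two annotators of $S_*$. Measure the distance of the crowd from these two annotators by

$$\kappa=\int\min\{1,\|w-w_+\|^2,\|w-w_-\|^2\}\,d\mu(w).$$

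Define $\kappa'$ in the same way from $(\theta',\mu')$, and put $B=\varepsilon+\kappa+\kappa'$.

*Step 1: $\operatorname{Re}s(z_x)\ge c\kappa$ on $\Gamma_1$.* The square in (6) equals $4\sqrt{U\gamma}\sinh^2((v-v_*)/2)$. Hence, for $|\phi|\le\pi\rho$,

$$\operatorname{Re}\psi(v+i\phi)\ge c\min\{1,\ (v-v_*)^2+\pi\rho-|\phi|\}.$$

Let $\pm$ be the sign of $\phi=\pi\alpha^T\check a$. Then $\|\alpha\mp\rho a\|^2\le2\rho\|a\|^2(\rho-|\phi|/\pi)$ and $v-v_*=(w-w_\pm)^T\mathbf x$. As $x$ is bounded, it follows that

$$\|w-w_\pm\|^2\le C\big((v-v_*)^2+\pi\rho-|\phi|\big).$$

Integrating over $\mu$ proves the claim.

*Step 2: $d\le CB$, and $|s-s'|\le CB\|\mathbf z\|^2$ on $T$.* Assign each annotator to the nearer of $w_\pm$, breaking ties arbitrarily, and let $q_\pm$ be the resulting masses. Expand around $w_\pm$ the annotators within distance $1$. The others have mass at most $\kappa$. This gives

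$$s=S_q+\sum_\pm\dot\psi(w_\pm^T\mathbf z)\,k_\pm^T\mathbf z+O(\kappa\|\mathbf z\|^2),\qquad S_q=\sum_\pm q_\pm\psi(w_\pm^T\mathbf z),\quad\|k_\pm\|\le\sqrt\kappa.$$

Do the same for $s'$, and re-expand around $w_\pm$ using $w'_\pm-w_\pm=\pm\rho(\theta'-\theta)$. Since $d\sqrt{\kappa'}\le d^2+\kappa'$, there are $j_0\in\mathbb R$ and $j_\pm\in\mathbb R^{n+1}$ such that

$$s'-s=L+O\big((\kappa+\kappa'+d^2)\|\mathbf z\|^2\big)\quad\text{on }T,\tag{10}$$

$$L=j_0\big(\psi(w_+^T\mathbf z)-\psi(w_-^T\mathbf z)\big)+\sum_\pm\dot\psi(w_\pm^T\mathbf z)\,j_\pm^T\mathbf z.$$

By (5), on the real unit ball,

$$(h'-h)/t'=L+S_q\,\sigma(-u)\Delta+O(\kappa+\kappa'+d^2).\tag{11}$$

We claim that the linear map $(j_0,j_+,j_-,\theta'-\theta)\mapsto L+S_q\sigma(-u)\Delta$ is injective. Suppose the image vanishes, and continue it along the lines $x+r\check a$, $x\in\Gamma$. The poles of $L$ and $S_q$ have $\operatorname{Re}r=\pm v_*/\rho\ne0$. So $S_q\Delta$ must vanish at the pole $r=3\pi i$ of $\sigma(-r)$. By (6), $\operatorname{Re}S_q$ at that point is a positive multiple of

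$$\cos3\pi\rho-\cos\pi\rho=-2\sin(2\pi\rho)\sin(\pi\rho),$$

which is nonzero because $1/2<\rho<1$. Thus $\Delta(x+3\pi i\check a)=0$ on $\Gamma$, which gives $\Delta=0$ and $L=0$. Letting $r\to+\infty$ gives $j_0=0$. The functions $\dot\psi(v_*\pm\rho r)$ each have infinitely many poles, on different vertical lines. Their affine coefficients must therefore vanish, so $j_\pm=0$.

The map depends continuously on $(\theta,q_+)\in\Theta\times[0,1]$. It is therefore uniformly bounded below as a map into $L^2$ of the unit ball. By (11),

$$|j_0|+\|j_+\|+\|j_-\|+d\le C(B+d^2).$$

Absorbing the term $d^2$ and using (10) completes Step 2.

*Step 3: interpolation.* Define the holomorphic function

$$F=e^{-Mz^Tz}\Big(\frac s{t'}-\frac{s'}t\Big)=e^{-Mz^Tz}\Big((s-s')(1+e^{-u})+se^{-u}(e^{-\Delta}-1)\Big),$$

and let $I(r)=\|F(\cdot+ir\check a)\|_{L^2(\mathbb R^n)}$. Since $s/t'-s'/t=(h-h')/(tt')$, we have $I(0)\le C\varepsilon$. Step 2 gives $I(H_1)\le CB$. By Plancherel's theorem and Hölder's inequality, $I$ is log-convex. Hence

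$$I(r)\le CB(\varepsilon/B)^{1-\rho_2}\qquad(0\le r\le\rho_2H_1).$$

As $\pi<\rho_2H_1$, the sub-mean-value inequality on small discs in the lines $x+\mathbb C\check a$ gives the same bound for $\|F(z_x)\|_{L^2(\Gamma)}$.

On $\Gamma_1$, Step 1 gives $|F(z_x)|\ge c\kappa|\Delta(z_x)|$. By (9), $\kappa d\le CB(\varepsilon/B)^{1-\rho_2}$. The same bound holds for $\kappa'd$ by symmetry, and for $\varepsilon d$ because $\varepsilon\le B$. Adding the three bounds yields $d\le C(\varepsilon/B)^{1-\rho_2}$. Together with $d\le CB$, this gives $d^{2-\rho_2}\le C\varepsilon^{1-\rho_2}$. ∎

### A.4 Proof of Theorem 3: Upper Bounds

The next lemma is a standard entropy argument. Li et al. (2026) use a similar one for logistic mixtures.

**Lemma 4.** *Let $\rho<1$. With probability at least $1-1/N$,*

$$\|\tilde h-h\|^2_{L^2(p_0)}\le C(\log N)^{2n+1}/N.$$

*Proof.* Every $h'$ in the model is holomorphic and bounded by $1$ on $\|\operatorname{Im}z\|\le\pi/(2M)$. Cover $K=\{\|x\|\le\log N\}$ by $C(\log N)^n$ cubes of small fixed side. On each cube, the Taylor polynomial of degree $C\log N$ is accurate to $1/N$. Discretizing the coefficients shows that the model has a uniform $C/N$-net on $K$ of log-cardinality at most $\Lambda=C(\log N)^{2n+1}$.

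For $h'$ in the net, the variable $\mathbf 1_K\{(l-h')^2-(l-h)^2\}$ is bounded by $1$. It has mean $V=\mathbb E\mathbf 1_K(h'-h)^2$ and variance at most $4V$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ every such empirical mean is at least $V/2-C\Lambda/N$. For the net point nearest to $\tilde h$, the empirical mean is at most $C/N$, so $V\le C\Lambda/N$. Finally, $p\ge p_0$ and $\int_{K^c}p_0\le C/N$. ∎

Since $\Theta$ is bounded, Lemma 4 and Theorem 2 give the upper bound in the critical case.

In the subcritical case, condition on the first half of the sample, which fixes $\xi$. Let

$$Z=\sup_{\theta'\in\Theta}\|\hat m(\theta')-m_h(\theta',\xi)\|.$$

We show that $\mathbb EZ\le CN^{-1/2}$. The functions $f_{\theta',\xi}$ are bounded and Lipschitz in $\theta'$, uniformly in $x$ and $\xi$.

First consider the weights $W_j=p_0(X_j)/p(X_j)\in[0,1]$. For these weights, $\mathcal B(W)$ is the supremum of a centered empirical process. A sigmoid is a mixture of indicators of half-spaces, so each $h'$ is a mixture of indicators of intersections $E$ of two half-spaces, possibly trivial ones. These sets form a VC class.

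The bounded class $\{(p_0/p)\mathbf 1_Ef_{\theta',\xi}\}$ therefore has $L^2(Q)$ covering numbers at most $(C/r)^C$ at radius $r\le1$, for every probability measure $Q$. Such a class has expected uniform deviation at most $CN^{-1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Passing to mixtures does not increase the supremum, and the minimizing weights do at least as well. Thus $\mathbb E\mathcal B(W)\le CN^{-1/2}$ for the weights of Algorithm 2.

These weights do not depend on the labels in the second half. Given the features, the remaining term

$$\frac2N\sum_jW_j\,(l_j-h(X_j))\,f_{\theta',\xi}(X_j)$$

is centered, has size $O(N^{-1/2})$ in $L^2$ at each $\theta'$, and has sub-Gaussian increments of scale $C\|\theta'-\theta''\|/\sqrt N$. Dudley's bound (ibid., Corollary 2.2.8) shows that its expected supremum is at most $CN^{-1/2}$. This proves the bound on $\mathbb EZ$.

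By Lemma 4 and Theorem 2, for large $N$ we have $\|\tilde\theta-\theta\|\le(\log N)^{-2}$ with probability at least $1-1/N$. On this event $\theta$ is feasible in step 3, and both $\|\hat\theta-\theta\|$ and $\|\xi-\tau a\|$ are at most $\eta$. The definition of $\hat\theta$ gives $\|m_h(\hat\theta,\xi)\|\le\|m_h(\theta,\xi)\|+2Z$. By Lemma 3,

$$cN^{-\rho/2}\|\hat\theta-\theta\|\le2\|m_h(\theta,\xi)\|+2Z\le CN^{-1/2}+2Z.$$

Taking expectations gives $\mathbb E\|\hat\theta-\theta\|\le CN^{-(1-\rho)/2}$. ∎

### A.5 Proof of Theorem 3: Lower Bounds

Fix a unit vector $a$ and compare $\theta=(a,0)$ with $\theta'=(a,\delta)$. In a supercritical family, Section A.2 gives identical laws for a fixed $\delta>0$, which proves part 3.

In the other two cases, we find a profile $S\le\gamma+3D/4$ and an approximation $\tilde g$ of $g(r)=S(r)\sigma(-r)$ such that

$$S'=S+(e^{-\delta}-1)\tilde g\ \text{ is a profile},\qquad\delta\sup_{\mathbb R}|\tilde g-g|\le CN^{-1/2}.\tag{12}$$

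This suffices. By (8), $|h'-h|\le CN^{-1/2}\sigma(u)$, while $h(1-h)\ge c\sigma(u)$. For any law of $X$, the Kullback–Leibler divergence between the two samples is therefore at most

$$N\sup_x\frac{(h'-h)^2}{h(1-h)}\le C.$$

Every test between them then has an error probability of at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). Hence $R_N\ge c\delta$.

**Subcritical families.** Take the single aligned annotator

$$S(r)=\gamma+\frac D4+\frac D2\,\sigma(\rho r/2).$$

By Lemma 2(a), $S=[\gamma+D/4,\nu]$ with $\nu(v)=\rho D/(4\pi\cosh(\rho v/2))$. Let $\tilde g=g_\tau$ be given by Lemma 2(b), with $P=\pi$ and $e^{-H\tau}=N^{-1/2}$. Set

$$\delta=ce^{-(H-\pi)\tau}=cN^{-(1-\rho)/2}.$$

For small $c$, the density $\nu+(e^{-\delta}-1)\nu_\tau$ is nonnegative, and both limits of $S'$ lie in $[\gamma,U]$. So $S'$ is an aligned profile. Also $\delta e^{-\pi\tau}=cN^{-1/2}$, which gives (12) for both $\mathbf A_\rho$ and $\mathbf C_\rho$.

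**The critical family.** Define $\tau$ by $e^{-(2H-\pi)\tau}=N^{-1/2}$, and put

$$\kappa=e^{-(H-\pi)\tau}=N^{-(1-\rho)/(4-2\rho)},\qquad S=(1-\kappa)S_*+\kappa s_0.$$

Since $v_*<0$, we have $S\le s_0$. Because $S_*(\pm i\pi)=0$ and $H<2\pi$, the only poles of $S_*(r)\sigma(-r)$ in the strip are simple poles on its boundary. Apply Lemma 2(b) to this function with $P=H$, and to $s_0\sigma(-r)$ with $P=\pi$. Combining the results with weights $1-\kappa$ and $\kappa$ gives $\tilde g=[g_-,\tilde\nu]$ with

$$|g_-|+\|\tilde\nu\|_1\le C\tau,\qquad\sup_{\mathbb R}|\tilde g-g|\le Ce^{-H\tau}.$$

By (7), condition (12) holds with $\delta=c\kappa/\tau$. Thus $R_N\ge cN^{-(1-\rho)/(4-2\rho)}/\log N$.

**Small crowds.** We finish with the usual moment-matching argument for mixtures. Apart from a bounded number of individual annotators, every crowd constructed above mixes the functions $\sigma(\pm\rho(r-v))$, for some $\rho<1$, against densities bounded by $Ce^{-\rho|v|/2}$.

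Move the mass with $|v|>C\log N$ to a constant annotator. On each remaining unit interval and for each sign, Carathéodory's theorem replaces the measure by at most $k+1$ atoms with the same moments of orders $0,\dots,k$. The functions $v\mapsto\sigma(\pm\rho(r-v))$ are bounded by $1$ on the complex unit disc around the midpoint of the interval. Their Taylor remainders of degree $k$ on the interval are therefore at most $2^{-k}$.

Taking $k=\lceil C\log N\rceil$ gives a crowd of $O(\log^2N)$ annotators in the same family, whose profile is uniformly within $N^{-2}$ of the original. The law of the sample changes by at most $1/N$ in total variation, so all three lower bounds persist. ∎
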